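# How Many Clusters Does a Communication Efficient Regularizer Need?

Claude

*Autonomous unpublished manuscript*

Zhao et al. reduce communication in a parameter server system with a regularizer that makes the elements of every update form a few clusters. We determine how accurate this approach can be made. Consider any deterministic, memoryless, odd and homogeneous descent rule whose updates have at most $k$ distinct elements in a large dimension $d$. Suppose that its condition number, or the number of values available for its cluster centers, is at most $2^{\sqrt d/k}$. We construct a smooth convex problem with squared gradient noise at most $G$ on which the average squared gradient norm stays at $\Omega(G\min\{1,(\ln d/k)^2\})$. A regularizer based on $k$-means attains this order for $10\ln d\le k\le\sqrt d$. Counting bits does not reveal the factor $\ln d$. We obtain it from a lower bound on clustering that holds in every uniformly non-square norm, in an arbitrary basis.

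Additional Key Words and Phrases: Distributed optimization, gradient clustering, lower bound, error floor, K-convexity.

## 1 INTRODUCTION

Consider the problem
$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\mathbb E_a F(\mathbf x;a),$$
where $f$ is bounded below and $L$-smooth in the Euclidean norm. A server and $W$ workers repeat the following steps.

1. The server broadcasts $\mathbf x_t$.
2. Worker $w$ draws an unbiased stochastic gradient $\mathbf g_t^{(w)}$ with $\|\mathbf g_t^{(w)}-\nabla f(\mathbf x_t)\|_2^2\le G$.
3. The worker applies a fixed *rule* $\mathcal C:\mathbb R^d\to\mathbb R^d$ to this gradient.
4. The server sets

$$\mathbf x_{t+1}=\mathbf x_t-\frac{\eta_t}{W}\sum_{w=1}^W\mathcal C(\mathbf g_t^{(w)}).\tag{1}$$

A norm $\Omega$, used as a regularizer, defines a rule through
$$-\eta\,\mathcal C(\mathbf g)\in\operatorname*{argmin}_{\mathbf v}\ \langle\mathbf g,\mathbf v\rangle+\frac1{2\eta}\Omega(\mathbf v)^2.\tag{2}$$
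Zhao et al. [15] take $\Omega(\mathbf v)=\|\mathbf Q\mathbf v\|_1$ for a difference matrix $\mathbf Q$. The update then has clustered elements, and can be sent as a list of centers and memberships. Their aim is to save communication without harming convergence. One may try to improve the method by changing $\mathbf Q$, changing the norm, or allowing more clusters. We ask what the best such change achieves.

We use step sizes with $0<\eta_t\le1/(4L)$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Put
$$\mathrm{Err}_T=\frac{\sum_{t\le T}\eta_t\,\mathbb E\|\nabla f(\mathbf x_t)\|_2^2}{\sum_{t\le T}\eta_t},$$
and call $\limsup_T\mathrm{Err}_T$ the *error floor*. It is zero without compression. Our contributions are as follows.

- For large $d$, every $k$-cluster rule satisfying Assumptions 1–3 (homogeneity, descent and a precision bound) has worst-case floor $\Omega(G\min\{1,(\ln d/k)^2\})$, for any number of workers.
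- A $k$-means regularizer matches this bound for $10\ln d\le k\le\sqrt d$. Within this class of rules, a floor of $\varepsilon^2G$ thus takes $\Theta(\ln d/\varepsilon)$ clusters, for $\varepsilon$ between $d^{-1/4}$ and a small constant.
- The main step is a geometric theorem. In any norm satisfying a weak parallelogram inequality, approximation by $k$-valued vectors has worst-case relative error $\Omega(\min\{1,\ln d/k\})$, provided that at most $\exp(d^{2/3})$ sets of centers are available.

Section 2 reviews earlier work. Section 3 describes clustered rules. Section 4 gives the upper bound, and Section 5 gives the lower bound. Section 6 concludes and is followed by the proofs.

## 2 RELATED WORK

### 2.1 Lower bounds for gradient compression

[4, 8] show that particular biased compressors, namely Top-1 and the sign, can prevent convergence. [1] bounds the error floor in terms of the bias and shows tightness for a specially constructed biased oracle. Unbiased random quantization [3] and error feedback [8] remove the floor, using randomness or memory that Eq. (1) does not have.

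[14] proves that a compressor with $B$ bits has squared relative distortion at least $4^{-B/d}$, and [2] sharpens this bound. For $k$ clusters it gives a distortion of order $1/k^2$, with no growth in $d$. Moreover, distortion does not imply a floor: a positive definite linear preconditioner can have large distortion and no floor. In comparison, we bound the floor itself over a whole class of rules and gain the factor $\ln^2d$.

### 2.2 Approximation by vectors with few values

[5] approximates any vector in $\ell_p$ by a vector with logarithmically many values. It also uses the vector $(i^{-1/2})_i$ to show that a related logarithmic loss is necessary. For the standard Euclidean norm, distortion of order $\ln d/k$ follows from such elementary arguments, and we do not claim it as new.

Our lower bound must handle a norm determined by the unknown rule. This norm need not respect permutations or sign changes of coordinates, and we have no dimension-free comparison between it and a Euclidean norm. We construct it using ideas from the theory of the Kadets distance [7] and the Borsuk–Ulam argument of [9]. We analyze it with Pisier's K-convexity theorem [11] and a weighted, ordered version of the $\ell$-position of [6, 10].

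## 3 DISTRIBUTED OPTIMIZATION WITH CLUSTERED UPDATES

### 3.1 Notations

- $[n]=\{1,\dots,n\}$, and $\mathbf z_{[n]}$ consists of the first $n$ elements of $\mathbf z$.
- $\|\cdot\|_2$ is the Euclidean norm, $\mathbb S$ is its unit sphere, and $\|\cdot\|$ is a general norm.
- A vector is *$k$-clustered* if it has at most $k$ distinct elements.
- $\boldsymbol\gamma$ is a standard Gaussian vector, and $H$ is Shannon entropy in nats.
- $c,C>0$ and $d_0$ are constants that may change between occurrences. They depend only on the parameter $\theta$ of Section 5, where that parameter is present.

### 3.2 Rules defined by regularizers

Let $\Omega^*$ be the dual norm of $\Omega$. Any solution of Eq. (2) satisfies
$$\langle\mathbf g,\mathcal C(\mathbf g)\rangle=\Omega^*(\mathbf g)^2,\qquad\Omega(\mathcal C(\mathbf g))=\Omega^*(\mathbf g).\tag{3}$$
We break ties consistently on every line through the origin, so that $\mathcal C(t\mathbf g)=t\,\mathcal C(\mathbf g)$ for all real $t$.

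As an example, take the matrix of [15], for which $(\mathbf Q\mathbf v)_i=v_i-v_{i+1}$ with $v_{d+1}=0$. Substituting $\mathbf u=\mathbf Q\mathbf v$ in Eq. (2) gives
$$\mathcal C(\mathbf g)=(g_1+\dots+g_j)\,\mathbf 1_{[j]},$$
where $j$ maximizes $|g_1+\dots+g_j|$. This rule has two clusters.

Let $h=\lfloor d/3\rfloor\ge1$. Let $\boldsymbol\xi$ equal $1/h$ on the first $h$ coordinates, $-1/h$ on the next $h$, and zero afterwards. Let $\boldsymbol\mu$ vanish on the first $2h$ coordinates and then alternate between $1/2$ and $-1/2$. Then $\mathcal C(\boldsymbol\mu\pm\boldsymbol\xi)=\pm\mathbf 1_{[h]}$. The mean update under the noise $\pm\boldsymbol\xi$ is therefore zero, although $\|\boldsymbol\mu\|_2^2\ge(h^2/8)\|\boldsymbol\xi\|_2^2$. We next determine how far such cancellation can be reduced.

## 4 THE $k$-MEANS REGULARIZER

Let $\Omega_k$ be the norm whose unit ball is the convex hull of the $k$-clustered vectors in $\mathbb S$. Let $\mathcal C_k(\mathbf g)$ be a $k$-clustered vector nearest to $\mathbf g$ in Euclidean distance, with ties resolved by a fixed order on partitions. Computing it is one-dimensional $k$-means, which dynamic programming solves in polynomial time [13].

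**Proposition 1.** *Let $d\ge3$ and $10\ln d\le k\le\sqrt d$. The rule $\mathcal C_k$ solves Eq. (2) for $\Omega_k$, and*
$$\|\mathcal C_k(\mathbf g)-\mathbf g\|_2\le\frac{5\ln d}{k}\|\mathbf g\|_2 .$$
*With this rule, Eq. (1) satisfies*
$$\mathrm{Err}_T\le\frac{50\,G\ln^2d}{k^2}+\frac{4(f(\mathbf x_1)-\inf f)+2LG\sum_{t\le T}\eta_t^2}{\sum_{t\le T}\eta_t}.$$

The proof combines geometric rounding, as in [5], with the standard analysis of biased gradients [1].

## 5 LOWER BOUND

### 5.1 Assumptions

**Assumption 1.** *The rule is a deterministic function of the current gradient. Every output is $k$-clustered, and $\mathcal C(t\mathbf g)=t\,\mathcal C(\mathbf g)$ for all $t\in\mathbb R$.*

**Assumption 2.** *We have $\alpha:=\inf_{\mathbf g\in\mathbb S}\langle\mathbf g,\mathcal C(\mathbf g)\rangle>0$ and $\beta:=\sup_{\mathbf g\in\mathbb S}\|\mathcal C(\mathbf g)\|_2<\infty$.*

**Assumption 3.** *There is $b\ge1$ with $kb\le\sqrt d$ for which at least one of the following holds.*

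*(i) The condition number $\beta/\alpha$ is at most $2^b$.*

*(ii) The elements of $\mathcal C(\mathbf g)$, for $\mathbf g\in\mathbb S$, lie in one set of at most $2^b$ real numbers.*

Case (ii) describes centers encoded with $b$ bits, as in [15, Section 6]. Case (i) allows exact real centers. By Eq. (3), a regularizer with $\|\mathbf v\|_2\le\Omega(\mathbf v)\le\kappa\|\mathbf v\|_2$, up to scaling, has $\beta/\alpha\le\kappa^2$. The regularizer of [15] has $\kappa\le2d$. In the range of Proposition 1, $\mathcal C_k$ satisfies all three assumptions with $b=1$.

### 5.2 Useful lemmas

Fix $2\le\theta<4$. We consider norms satisfying
$$\|\mathbf z+\mathbf z'\|^2+\|\mathbf z-\mathbf z'\|^2\le\theta\,(\|\mathbf z\|^2+\|\mathbf z'\|^2)\quad\text{for all }\mathbf z,\mathbf z'.\tag{4}$$
This is a quantitative form of uniform non-squareness.

**Lemma 1** ([11]; see [12, Chapter 2] for the Gaussian form). *There is $K=K(\theta)$ with the following property. For every finite-dimensional norm satisfying Eq. (4), and every square-integrable random vector $\mathbf z$ defined jointly with $\boldsymbol\gamma$,*
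$$\mathbb E\Big\|\sum_i\gamma_i\,\mathbb E[\gamma_i\mathbf z]\Big\|^2\le K^2\,\mathbb E\|\mathbf z\|^2 .$$

Pisier's theorem gives this inequality in any Banach space that does not contain the spaces $\ell_1^n$ almost isometrically. Eq. (4) excludes almost isometric copies of $\ell_1^2$. It also passes to $\ell_2$-direct sums, so one constant serves all spaces with the same $\theta$.

**Lemma 2.** *Let $\mathcal C$ be odd and bounded on $\mathbb S$, and let $0<s\le1/20$. Suppose that every finitely supported random $\boldsymbol\zeta\in\mathbb S$ with $\mathbb E\,\mathcal C(\boldsymbol\zeta)=\mathbf 0$ has $\|\mathbb E\boldsymbol\zeta\|_2\le s$. Then the closed convex hull of $\mathcal C(\mathbb S)$ is the unit ball of a norm satisfying Eq. (4) with $\theta=3$. In this norm, every unit vector is within $7s$ of an element of $\mathcal C(\mathbb S)$.*

For a matrix $\mathbf U$, let $D_{\mathbf U}(S)$ be the volume of the parallelepiped spanned by the rows indexed by $S$. Put $V_{\mathbf U}(n)=\max_{|S|=n}D_{\mathbf U}(S)$.

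**Lemma 3.** *If $\operatorname{rank}\mathbf U\ge N$, the rows can be ordered so that $D_{\mathbf U}([n])\ge4^{-n}V_{\mathbf U}(n)$ for every power of two $n\le N$.*

Let $\mathcal N$ be the set of powers of two in $[d^{2/3},d]$. Put $m=|\mathcal N|=\Theta(\ln d)$ and $N=\max\mathcal N$. For a lower triangular matrix $\mathbf U$ with invertible leading $n\times n$ block $\mathbf U_n$, define
$$\operatorname{cell}_n(\mathbf z)=\lfloor\mathbf U_n^{-1}\mathbf z_{[n]}\rfloor\in\mathbb Z^n .$$

**Lemma 4.** *There is an integer $\tau=\tau(\theta)\ge1$ such that the following holds with $q=2^\tau$. Let a norm on $\mathbb R^d$, $d\ge d_0$, satisfy Eq. (4). After a permutation of coordinates, there is a lower triangular $d\times d$ matrix $\mathbf U$ with $\mathbb E\|\mathbf U\boldsymbol\gamma\|^2=1$, with leading diagonal elements $a_1\ge\dots\ge a_N>0$, and with two further properties.*

*(a) Every square-integrable random vector $\mathbf z$ satisfies*
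$$\frac1m\sum_{n\in\mathcal N}\frac{H(\operatorname{cell}_n(\mathbf z))}{n}\le3+2K(\mathbb E\|\mathbf z\|^2)^{1/2}.$$

*(b) For at least $4m/5$ values $n\in\mathcal N$, we have $qn\le N$ and $a_{qn}\le a_{n/2}/2$, and $\operatorname{cell}_n$ takes at most $C^n$ values on $[-a_{2n},a_{2n}]^n$.*

Part (a) is a form of Sudakov minoration that treats all the scales together.

### 5.3 Optimal number of clusters

**Theorem 1.** *Let $d\ge d_0$ and $\varepsilon\ge1/d$, and let a norm on $\mathbb R^d$ satisfy Eq. (4). Let $\mathcal L$ be a family of at most $\exp(d^{2/3})$ subsets of $\mathbb R$, each of size at most $k$. Suppose that, in this norm, every unit vector is within $\varepsilon$ of $\bigcup_{\Lambda\in\mathcal L}\Lambda^d$. Then*
$$\varepsilon\ge c\min\{1,\ln d/k\}.$$

The condition $\theta<4$ is needed. The $\ell_\infty$ norm has $\theta=4$, and $k$ equally spaced centers give it error $1/k$.

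The proof shows that each of $\Omega(\ln d)$ scales requires about $1/\varepsilon$ gaps between consecutive centers, while a single gap contributes a bounded amount over all scales.

**Theorem 2.** *Let $d\ge d_0$, and let $\mathcal C$ satisfy Assumptions 1–3.*

*(a) There is a finitely supported random $\boldsymbol\zeta\in\mathbb S$ with*
$$\mathbb E\,\mathcal C(\boldsymbol\zeta)=\mathbf 0,\qquad\|\mathbb E\boldsymbol\zeta\|_2\ge c\min\{1,\ln d/k\}.$$

*(b) For every $G>0$, the function $f(\mathbf x)=\frac{\sqrt G}{3}\sqrt{1+\|\mathbf x\|_2^2}$ is a mixture of finitely many smooth convex losses, with squared gradient noise at most $G$, for which Eq. (1) gives*
$$\lim_{T\to\infty}\mathrm{Err}_T\ge c\,G\min\{1,(\ln d/k)^2\}.$$
*This holds for every $W$, every $\mathbf x_1$, and all positive step sizes with $\eta_t\to0$ and $\sum_t\eta_t=\infty$. The constants are absolute.*

Proposition 1 and Theorem 2 give the following answer to our question.

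**Corollary 1.** *There is an absolute $\varepsilon_0>0$ such that, for $d\ge d_0$ and $d^{-1/4}\le\varepsilon\le\varepsilon_0$, the least $k$ for which a rule satisfying Assumptions 1–3 guarantees a floor of at most $\varepsilon^2G$ is $\Theta(\ln d/\varepsilon)$.*

**Remark 1.** Multiplying the updates by a fixed matrix $\mathbf P$ preserves the cancellation in part (a). The proof of part (b) therefore applies to $\mathbf P\mathcal C$ whenever this map satisfies Assumption 2. Such preconditioning at the server does not help.

**Remark 2.** Algorithm 1 of [15] evaluates gradients at auxiliary points. This does not remove the obstruction for general unbiased oracles. Put $r=\sqrt G/2$ and $\mathbf u=\mathbb E\boldsymbol\zeta/\|\mathbb E\boldsymbol\zeta\|_2$, and take
$$f(\mathbf x)=r\|\mathbb E\boldsymbol\zeta\|_2\sqrt{1+\langle\mathbf u,\mathbf x\rangle^2},\qquad\mathbf g(\mathbf x)=\frac{r\langle\mathbf u,\mathbf x\rangle}{\sqrt{1+\langle\mathbf u,\mathbf x\rangle^2}}\,\boldsymbol\zeta .$$
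This oracle is unbiased, and $\mathbb E\,\mathcal C(\mathbf g(\mathbf x))=\mathbf 0$ at every point. The shared parameter is thus a martingale. By Jensen's inequality, its time average has expected loss at least $f(\mathbf x_1)$. The example meets the noise and smoothness assumptions of [15]. We make no claim about their Assumption 2, which concerns the trajectory.

## 6 CONCLUSION

Among rules satisfying Assumptions 1–3, the $k$-means regularizer has the smallest worst-case error floor up to a constant factor, for large $d$ and $10\ln d\le k\le\sqrt d$. No other matrix or norm in this class removes the factor $\ln d$ from the number of clusters. For smaller $k$ we prove a floor of $\Omega(G)$, without a matching upper bound. We have not optimized the constants, and we do not know whether the precision condition in Assumption 3 can be dropped.

## Proof to Proposition 1:

The $k$-clustered vectors form a finite union of subspaces, and $\mathcal C_k(\mathbf g)$ is the longest orthogonal projection of $\mathbf g$ onto one of them. Hence
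$$\Omega_k^*(\mathbf g)=\|\mathcal C_k(\mathbf g)\|_2,\qquad\langle\mathbf g,\mathcal C_k(\mathbf g)\rangle=\|\mathcal C_k(\mathbf g)\|_2^2,\qquad\Omega_k(\mathcal C_k(\mathbf g))\le\|\mathcal C_k(\mathbf g)\|_2.$$
Thus $-\eta\,\mathcal C_k(\mathbf g)$ attains the minimum value $-\eta\,\Omega_k^*(\mathbf g)^2/2$ in Eq. (2).

Put $J=\lfloor(k-1)/2\rfloor\ge k/4$. Round the elements of $\mathbf g\in\mathbb S$ toward zero to the centers $0$ and $\pm d^{-j/J}$, $j\in[J]$. Elements of magnitude at least $1/d$ incur relative error at most $\ln d/J$. The others incur total squared error at most $1/d\le1/k^2$. The distortion is therefore at most $\varepsilon:=5\ln d/k\le1/2$.

Let $\bar{\mathbf g}$ be the average of the compressed gradients, and write $\nabla=\nabla f(\mathbf x_t)$. Conditionally on $\mathbf x_t$,
$$\|\mathbb E\bar{\mathbf g}-\nabla\|_2^2\le\varepsilon^2(\|\nabla\|_2^2+G),\qquad\mathbb E\|\bar{\mathbf g}\|_2^2\le\|\nabla\|_2^2+G.$$
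The first inequality gives $\langle\nabla,\mathbb E\bar{\mathbf g}\rangle\ge\frac38\|\nabla\|_2^2-\frac12\varepsilon^2G$. Smoothness and $\eta_t\le1/(4L)$ then give
$$\mathbb Ef(\mathbf x_{t+1})\le f(\mathbf x_t)-\frac{\eta_t}4\|\nabla\|_2^2+\frac{\eta_t\varepsilon^2G}2+\frac{L\eta_t^2G}2 .$$
Summing over $t$ completes the proof. □

## Proof to Lemma 2:

For a finitely supported function $p:\mathbb S\to\mathbb R$, write
$$|p|=\sum_{\mathbf g}|p(\mathbf g)|,\qquad Ap=\sum_{\mathbf g}p(\mathbf g)\mathbf g,\qquad Bp=\sum_{\mathbf g}p(\mathbf g)\mathcal C(\mathbf g).$$
Since $\mathcal C$ is odd, the signs of $p$ can be absorbed into the vectors. The hypothesis becomes
$$Bp=\mathbf 0\ \Longrightarrow\ \|Ap\|_2\le s|p|.\tag{5}$$

**A topological step.** We claim that for every $\mathbf z\ne\mathbf 0$ and $0<\nu<1/2$ there are $p_0$ and $\lambda>0$ with
$$|p_0|=1,\qquad\|Ap_0\|_2\ge1-\nu,\qquad Bp_0=\lambda\mathbf z.\tag{6}$$
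Take a finite symmetric subset of $\mathbb S$ whose open $\nu$-neighborhood covers $\mathbb S$. For $\mathbf x\in\mathbb S$, give its points $\mathbf g$ probabilities $p_{\mathbf x}(\mathbf g)$ proportional to $\max\{0,\nu-\|\mathbf x-\mathbf g\|_2\}$. Then $\|Ap_{\mathbf x}-\mathbf x\|_2\le\nu$.

The map $\mathbf x\mapsto Bp_{\mathbf x}$ is continuous and odd, and it never vanishes by Eq. (5). By the Borsuk–Ulam theorem, its projection onto $\mathbf z^\perp$ vanishes at some $\mathbf x$. Replacing $\mathbf x$ by $-\mathbf x$ if necessary proves Eq. (6).

In particular, $B$ is onto. Since $\mathcal C$ is bounded, $\|\mathbf z\|=\inf\{|p|:Bp=\mathbf z\}$ is a norm with the stated unit ball.

**Comparison with the Euclidean norm.** We show that
$$\big|\,\|Bp\|-\|Ap\|_2\,\big|\le2s|p|.\tag{7}$$
If $Bp'=Bp$, Eq. (5) gives $\|Ap\|_2\le|p'|+s(|p|+|p'|)$. Taking the infimum over $p'$ and using $\|Bp\|\le|p|$ proves one direction.

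For the other, assume $\mathbf z=Bp\neq\mathbf 0$ and take $p_0,\lambda$ from Eq. (6). Then $\lambda\|\mathbf z\|\le1$. Applying Eq. (5) to $p_0-\lambda p$ gives
$$1-\nu-s\le\lambda(\|Ap\|_2+s|p|).$$
Multiply by $\|\mathbf z\|$ and let $\nu\to0$. We obtain $(1-s)\|Bp\|\le\|Ap\|_2+s|p|$, which proves Eq. (7).

**The two conclusions.** Let $\mathbf z=Bp$ and $\mathbf z'=Bp'$. Eq. (7) and the Euclidean parallelogram identity yield
$$(\|\mathbf z+\mathbf z'\|^2+\|\mathbf z-\mathbf z'\|^2)^{1/2}\le(\sqrt2+4s)(|p|^2+|p'|^2)^{1/2}.$$
Taking infima proves Eq. (4), because $(\sqrt2+4s)^2\le3$.

Finally, let $\|\mathbf z\|=1$, and choose $p$ with $Bp=\mathbf z$ and $|p|\le1+s$. By Eq. (7), the vector $\mathbf g=Ap/\|Ap\|_2$ satisfies $\|Ap-\mathbf g\|_2\le2s(1+s)$. Apply Eq. (7) to $p$ minus the unit mass at $\mathbf g$. It gives
$$\|\mathbf z-\mathcal C(\mathbf g)\|\le2s(1+s)+2s(2+s)\le7s.\qquad\square$$

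## Proof to Lemma 3:

Suppose that $n$ rows have singular values $\sigma_1\ge\dots\ge\sigma_n$. The squared volumes of their $r$-element subsets sum to the $r$-th elementary symmetric polynomial of the $\sigma_i^2$. Consequently,
$$\text{some }r\text{ of these rows span a volume at least }2^{-n/2}\sigma_1\cdots\sigma_r.\tag{8}$$

Start the ordering with a longest row. Suppose that the first $r=n/2$ rows have been chosen. Take $n$ rows of volume $V_{\mathbf U}(n)$, with singular values $\sigma_i$. Eq. (8) gives $\sigma_1\cdots\sigma_r\le2^{n/2}V_{\mathbf U}(r)$.

Project these $n$ rows onto the orthogonal complement of the chosen rows. This is a perturbation of rank at most $r$, so the new $i$-th singular value is at least $\sigma_{r+i}$. By Eq. (8), some $r$ projected rows span a volume at least
$$2^{-n/2}\sigma_{r+1}\cdots\sigma_n\ge2^{-n}V_{\mathbf U}(n)/V_{\mathbf U}(r)>0 .$$
Appending these rows gives $D_{\mathbf U}([n])\ge4^{-r}2^{-n}V_{\mathbf U}(n)=4^{-n}V_{\mathbf U}(n)$. □

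## Proof to Lemma 4:

**Choice of $\mathbf U$.** The quantity $\ell(\mathbf U)=(\mathbb E\|\mathbf U\boldsymbol\gamma\|^2)^{1/2}$ is a norm on $d\times d$ matrices. Maximize
$$\Phi=\frac1m\sum_{n\in\mathcal N}\frac1n\ln D_{\mathbf U}([n])$$
over all $\mathbf U$ with $\ell(\mathbf U)\le1$ and all orderings of the coordinates. Compactness gives a maximizer with finite value $\Phi^*$. Multiplying a matrix by $\lambda>0$ adds $\ln\lambda$ to $\Phi$. Hence $\ell(\mathbf U)=1$, and every matrix $\mathbf U'$, in every ordering, satisfies
$$\Phi(\mathbf U')\le\Phi^*+\ln\ell(\mathbf U').\tag{9}$$

Among the optimal orderings for $\mathbf U$, choose one maximizing $\sum_{i\le N}D_{\mathbf U}([i])$. Right multiplication by an orthogonal matrix changes neither $\ell$ nor the volumes. We may therefore assume that $\mathbf U$ is lower triangular with nonnegative diagonal $a_i$. Then $D_{\mathbf U}([n])=a_1\cdots a_n>0$ for $n\le N$.

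If $a_{i+1}>a_i$ for some $i<N$, exchanging coordinates $i$ and $i+1$ increases $D_{\mathbf U}([i])$ and preserves all other prefix volumes. This contradicts our choices, so $a_1\ge\dots\ge a_N$.

**Part (a).** For $i\le N$, put
$$\varphi_i(\mathbf z)=(\mathbf U_N^{-1}\mathbf z_{[N]})_i,\qquad w_i=\frac1m\sum_{n\in\mathcal N,\ n\ge i}\frac1n .$$
Note that $\sum_iw_i=1$. If $\mathbf Y$ has columns $\mathbf y_i$, the derivative of $\ln D_{\mathbf U+t\mathbf Y}([n])$ at $t=0$ is $\operatorname{tr}(\mathbf U_n^{-1}\mathbf Y_n)=\sum_{i\le n}\varphi_i(\mathbf y_i)$. Eq. (9) and $\ell(\mathbf U+t\mathbf Y)\le1+t\ell(\mathbf Y)$, for $t>0$, give
$$\sum_{i\le N}w_i\varphi_i(\mathbf y_i)\le\ell(\mathbf Y).$$
Let $\gamma_1',\dots,\gamma_N'$ be independent standard Gaussians, coupled with $\mathbf z$ in any way. Take $\mathbf y_i=\mathbb E[\gamma_i'\mathbf z]$ for $i\le N$, and let the remaining columns be zero. Lemma 1 gives
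$$\sum_{i\le N}w_i\,\mathbb E[\gamma_i'\varphi_i(\mathbf z)]\le K(\mathbb E\|\mathbf z\|^2)^{1/2}.\tag{10}$$

We now choose the coupling. Let $Z_i=\lfloor\varphi_i(\mathbf z)\rfloor$. Obtain $\gamma_i'$ by the randomized quantile transform of $Z_i$ conditionally on $Z_{<i}$, using a fresh uniform variable to split atoms. Given $Z_{<i}$ and the earlier uniform variables, $\gamma_i'$ is standard Gaussian. The $\gamma_i'$ are therefore independent.

Given $Z_{<i}$, the variable $Z_i$ is a nondecreasing function of $\gamma_i'$. Let $\mu_i$ be the value of this function at zero, which is an integer conditional median. Then
$$\mathbb E[\gamma_i'Z_i]=\mathbb E\big[|\gamma_i'|\,|Z_i-\mu_i|\big]\overset{①}{\ge}\sqrt{2/\pi}\ \mathbb E|Z_i-\mu_i|\ge\tfrac12\mathbb E|Z_i-\mu_i|.$$
Here ① is Chebyshev's association inequality, applied conditionally on $Z_{<i}$ and the sign of $\gamma_i'$. Also, $\mathbb E[\gamma_i'Z_i]\le\mathbb E[\gamma_i'\varphi_i(\mathbf z)]+1$.

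An integer random variable $Z$ satisfies $H(Z)\le\mathbb E|Z|+\ln\sum_{j\in\mathbb Z}e^{-|j|}\le\mathbb E|Z|+1$. Thus
$$H(Z_i\mid Z_{<i})\le H(Z_i-\mu_i)\le3+2\,\mathbb E[\gamma_i'\varphi_i(\mathbf z)].$$
Triangularity gives $\operatorname{cell}_n(\mathbf z)=(Z_1,\dots,Z_n)$. By the chain rule, the left side of (a) equals $\sum_iw_iH(Z_i\mid Z_{<i})$. Eq. (10) now proves (a).

**Part (b): decay of the diagonal.** For independent symmetric random vectors $\mathbf z,\mathbf z'$, apply Eq. (4) to their sum and difference. It gives
$$\min\{\mathbb E\|\mathbf z\|^2,\mathbb E\|\mathbf z'\|^2\}\le\frac\theta4\,\mathbb E\|\mathbf z+\mathbf z'\|^2 .$$
Split the column indices of $\mathbf U$ by parity, keep the part whose Gaussian sum has smaller second moment, and continue splitting by residues. After $\tau$ steps we obtain a residue class $I$ modulo $q=2^\tau$ whose Gaussian sum has second moment at most $(\theta/4)^\tau$.

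Fix $\tau$ so that $\rho:=(4/\theta)^{\tau/2}\ge2\cdot8^{20}$. Let $\mathbf U'$ be $\mathbf U$ with the columns in $I$ multiplied by $\rho$. Then $\ell(\mathbf U')\le2$ and $\mathbf U'\mathbf U'^\top\succeq\mathbf U\mathbf U^\top$. Lemma 3 and Eq. (9) imply
$$\frac1m\sum_{n\in\mathcal N}\frac1n\ln\frac{V_{\mathbf U'}(n)}{a_1\cdots a_n}\le\ln8 .$$
Every term is nonnegative. By Markov's inequality, at least $9m/10$ values of $n$ satisfy
$$V_{\mathbf U}(n)\le V_{\mathbf U'}(n)\le8^{10n}a_1\cdots a_n.\tag{11}$$
At most $\tau$ values have $qn>N$. For large $d$, discarding them leaves at least $4m/5$ values. Fix one of these.

The interval $(n/2,qn]$ contains at least $n/2$ indices from $I$. Take $n/2$ of them together with $[n/2]$. The volume of these rows of $\mathbf U'$ is at least their principal minor, which is the product of their diagonal elements. Therefore
$$V_{\mathbf U'}(n)\ge a_1\cdots a_{n/2}\,(\rho a_{qn})^{n/2}.$$
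Comparison with Eq. (11) gives $\rho a_{qn}\le8^{20}a_{n/2}$. Hence $a_{qn}\le a_{n/2}/2$.

**Part (b): covering the cube.** Let $\sigma_1\ge\dots\ge\sigma_{2n}$ be the singular values of $\mathbf U_{2n}$, and put $a=a_{2n}$. Eqs. (8) and (11) give $\sigma_1\cdots\sigma_n\le C^na_1\cdots a_n$. Since $\sigma_1\cdots\sigma_{2n}=a_1\cdots a_{2n}$, it follows that
$$\sigma_n^n\ge\sigma_{n+1}\cdots\sigma_{2n}\ge C^{-n}a^n .$$
The $i$-th singular value of $\mathbf U_n$ is at most $\sigma_i$. Thus
$$\det(\mathbf U_n\mathbf U_n^\top+a^2\mathbf I)^{1/2}\le\prod_{i\le n}(\sigma_i^2+a^2)^{1/2}\le C^n\det\mathbf U_n.\tag{12}$$

Every cell meeting $[-a,a]^n$ lies in $[-a,a]^n+\mathbf U_n[-1,1]^n$. This set lies in the image of the Euclidean ball of radius $\sqrt{2n}$ under the matrix $[\,a\mathbf I\ \ \mathbf U_n\,]$. The volume of that image is at most $(4\pi e)^{n/2}$ times the left side of Eq. (12). Each cell has volume $\det\mathbf U_n$, so at most $C^n$ cells meet the cube. □

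## Proof to Theorem 1:

We may assume $\varepsilon\le1$. Take $\mathbf U$ from Lemma 4, and let $\mathbf v=\mathbf U\boldsymbol\gamma$.

**A clustered approximation of $\mathbf v$.** Choose the first pair $(\Lambda_0,\mathbf y_0)$, in a fixed order, with $\Lambda_0\in\mathcal L$, $\mathbf y_0\in\Lambda_0^d$ and $\|\mathbf y_0-\mathbf v/\|\mathbf v\|\|\le\varepsilon$. Put
$$t=\varepsilon\lfloor\|\mathbf v\|/\varepsilon\rfloor,\qquad\mathbf y=t\mathbf y_0,\qquad\Lambda=t\Lambda_0,\qquad\mathbf e=(\mathbf v-\mathbf y)/\varepsilon .$$
Then $\|\mathbf y\|\le2\|\mathbf v\|$ and $\|\mathbf e\|\le1+\|\mathbf v\|$, so both vectors have second moment at most $4$. The nonnegative integer $t/\varepsilon$ has mean at most $d$. Hence, for all $n\in\mathcal N$,
$$H(\Lambda)\le d^{2/3}+1+\ln(1+d)\le2n .$$

By Lemma 4(a) and Markov's inequality, at least $m/2$ values $n\in\mathcal N$ satisfy both Lemma 4(b) and
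$$H(\operatorname{cell}_n(\mathbf y))+H(\operatorname{cell}_n(\mathbf e))\le Cn.\tag{13}$$
Call these values *good*, and fix one.

Put $\delta=\varepsilon a_{2n}$. Select from $\Lambda$, greedily from left to right, a maximal subset $\Lambda'$ whose points are at least $\delta$ apart. Round $\mathbf y_{[n]}$ down to a vector $\mathbf y'\in(\Lambda')^n$. Each element moves by at most $\delta$. Put
$$\mathbf e'=(\mathbf v_{[n]}-\mathbf y')/\varepsilon .$$
Both $\mathbf y'-\mathbf y_{[n]}$ and $\mathbf e'-\mathbf e_{[n]}$ lie in $[-a_{2n},a_{2n}]^n$. The cells of two vectors determine the cell of their sum up to $2^n$ possibilities. Lemma 4(b) and Eq. (13) therefore give
$$H(\operatorname{cell}_n(\mathbf y'))+H(\operatorname{cell}_n(\mathbf e'))\le Cn.\tag{14}$$

**Two bounds on $H(\mathbf y')$.** We have $\boldsymbol\gamma_{[n]}=\mathbf U_n^{-1}(\mathbf y'+\varepsilon\mathbf e')$. Each value of the pair $(\mathbf y',\operatorname{cell}_n(\mathbf e'))$ confines $\boldsymbol\gamma_{[n]}$ to a cube of side $\varepsilon$, so it has probability at most $\varepsilon^n$. With Eq. (14), this gives
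$$H(\mathbf y')\ge n\ln(1/\varepsilon)-Cn .$$

Let $M_i$ be the largest number of points of $\Lambda'$ in an interval of length $a_i$. Within a fixed cell, the first $i-1$ elements of a vector confine its $i$-th element to an interval of length $a_i$. A cell thus contains at most $\prod_{i\le n}M_i$ points of $(\Lambda')^n$. Conditioning on $\Lambda$ and $\operatorname{cell}_n(\mathbf y')$ gives
$$H(\mathbf y')\le Cn+\mathbb E\sum_{i\le n}\ln M_i .$$
By Jensen's inequality, there is $c_1=c_1(\theta)>0$ such that
$$\mathbb E\,\frac1n\sum_{i\le n}M_i\ge\frac{c_1}\varepsilon.\tag{15}$$
If $\varepsilon\ge c_1/3$, the theorem holds. Assume otherwise, and put $R=3/c_1$.

**Each good scale needs many gaps.** A *gap* is an interval between consecutive points of $\Lambda$. Below, $h$ runs over the lengths of the gaps, with multiplicity. There are fewer than $k$ of them.

The $M_i$ points in an interval of length $a_i$ bound $M_i-1$ segments. Each segment is a union of gaps and has length at least $\delta$. At most $1/(R\varepsilon)$ segments contain a gap longer than $R\varepsilon a_i$. In each of the other segments, the numbers $\min\{1,h/\delta\}$ sum to at least one. Hence
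$$M_i\le1+\frac1{R\varepsilon}+\sum_{h\le R\varepsilon a_i}\min\{1,h/\delta\}.$$
Define
$$\omega_n(h)=\min\Big\{1,\frac h{\varepsilon a_{2n}}\Big\}\cdot\frac{|\{i\le n:h\le R\varepsilon a_i\}|}{n}.$$
Eq. (15) now yields
$$\mathbb E\sum_h\omega_n(h)\ge\frac{c_1}{3\varepsilon}\qquad\text{for every good }n.\tag{16}$$

**Each gap contributes a bounded amount.** Fix $h>0$, and let $p=|\{i\le N:h\le R\varepsilon a_i\}|$. These indices form an initial segment. For $n>p$ we have $\omega_n(h)\le p/n$. Such $n$ are powers of two, so they contribute at most $2$ in total.

List the good values $n\le p$, if any, as $n_0>n_1>\cdots$. For them,
$$\omega_{n_j}(h)\le\min\{1,Ra_p/a_{2n_j}\}.$$
Each value in the list is at most half the preceding one. Whenever the indices exist, monotonicity and Lemma 4(b) give $a_{2n_1}\ge a_p$ and
$$a_{2n_{j+\tau+2}}\ge a_{n_{j+\tau}/2}\ge2a_{qn_{j+\tau}}\ge2a_{2n_j}.$$
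Thus $a_{2n_j}$ at least doubles every $\tau+2$ steps. Summing the geometric series gives
$$\sum_{n\text{ good}}\omega_n(h)\le3+2R(\tau+2).$$

Finally, sum Eq. (16) over the good values. We obtain
$$\frac{c_1m}{6\varepsilon}\le k\,\big(3+2R(\tau+2)\big).$$
Since $m=\Theta(\ln d)$, this proves $\varepsilon\ge c\ln d/k$. □

## Proof to Theorem 2:

**Part (a).** Let $s_*$ be the supremum of $\|\mathbb E\boldsymbol\zeta\|_2$ over finitely supported $\boldsymbol\zeta\in\mathbb S$ with $\mathbb E\,\mathcal C(\boldsymbol\zeta)=\mathbf 0$. We may assume $s_*\le1/20$. Apply Lemma 2 with $s=\max\{s_*,1/d\}$. It gives a norm with $\theta=3$ in which every unit vector is within $7s$ of $\mathcal C(\mathbb S)$.

In case (ii) of Assumption 3, these approximants use an alphabet of size at most $2^b$.

In case (i), rescale $\mathcal C$ so that $\alpha=1$. The support function of $\mathcal C(\mathbb S)$ is then at least one on $\mathbb S$, so $\|\mathbf z\|\le\|\mathbf z\|_2$. Round all elements of $\mathcal C(\mathbf g)$ toward zero to multiples of $d^{-2}$. This adds error at most $d^{-3/2}\le s$ and creates no new clusters. The resulting alphabet has size at most $2^{b+2}d^2$.

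In both cases the number of possible sets of centers is at most $(2^{b+2}d^2)^k$. Since $kb\le\sqrt d$, this is at most $\exp(d^{2/3})$ for large $d$. Theorem 1 gives
$$8s\ge c\min\{1,\ln d/k\}.$$
As $k\le\sqrt d$, the right side exceeds $8/d$ for large $d$. Hence $s=s_*$. Any admissible $\boldsymbol\zeta$ with $\|\mathbb E\boldsymbol\zeta\|_2\ge s_*/2$ proves (a).

**Part (b).** Put $r=\sqrt G/3$, $\boldsymbol\mu=r\,\mathbb E\boldsymbol\zeta$ and $\tilde f(\mathbf x)=f(\mathbf x)-\langle\boldsymbol\mu,\mathbf x\rangle$. Both $f$ and $\tilde f$ are convex and $r$-smooth. Also $\|\nabla f\|_2\le r$, $\|\boldsymbol\mu\|_2\le r$ and $\tilde f\ge0$.

With probability $1/2$, let the sampled loss be $2\tilde f(\mathbf x)$. Otherwise, draw $\boldsymbol\zeta$ and let it be $2r\langle\boldsymbol\zeta,\mathbf x\rangle$. The mean loss is $f$. The sampled gradient satisfies $\|\mathbf g-\nabla f\|_2\le3r=\sqrt G$ and $\|\mathbf g\|_2\le4r$. By homogeneity and part (a),
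$$\mathbb E\,\mathcal C(\mathbf g)=\mathcal C(\nabla\tilde f(\mathbf x))+r\,\mathbb E\,\mathcal C(\boldsymbol\zeta)=\mathcal C(\nabla\tilde f(\mathbf x)).$$
The mean update is therefore a descent step for $\tilde f$. Assumption 2 and smoothness give
$$\mathbb E\tilde f(\mathbf x_{t+1})\le\mathbb E\tilde f(\mathbf x_t)-\alpha\eta_t\,\mathbb E\|\nabla f(\mathbf x_t)-\boldsymbol\mu\|_2^2+8r^3\beta^2\eta_t^2 .$$
Summing over $t$, we obtain
$$\frac{\sum_{t\le T}\eta_t\,\mathbb E\|\nabla f(\mathbf x_t)-\boldsymbol\mu\|_2^2}{\sum_{t\le T}\eta_t}\le\frac{\tilde f(\mathbf x_1)+8r^3\beta^2\sum_{t\le T}\eta_t^2}{\alpha\sum_{t\le T}\eta_t}\longrightarrow0 .$$
By the triangle inequality in the weighted $L_2$ norm,
$$\mathrm{Err}_T\longrightarrow\|\boldsymbol\mu\|_2^2=\frac G9\|\mathbb E\boldsymbol\zeta\|_2^2 .$$
Part (a) completes the proof. □

## REFERENCES

[1] Ahmad Ajalloeian and Sebastian U. Stich. 2020. On the Convergence of SGD with Biased Gradients. arXiv:2008.00051.

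[2] Alyazeed Albasyoni, Mher Safaryan, Laurent Condat, and Peter Richtárik. 2020. Optimal Gradient Compression for Distributed and Federated Learning. arXiv:2010.03246.

[3] Dan Alistarh, Demjan Grubic, Jerry Li, Ryota Tomioka, and Milan Vojnovic. 2017. QSGD: Communication-Efficient SGD via Gradient Quantization and Encoding. In *Advances in Neural Information Processing Systems*. 1709–1720.

[4] Aleksandr Beznosikov, Samuel Horváth, Peter Richtárik, and Mher Safaryan. 2020. On Biased Compression for Distributed Learning. arXiv:2002.12410.

[5] Béla Bollobás and Vladimir Nikiforov. 2004. Graphs and Hermitian Matrices: Discrepancy and Singular Values. arXiv:math/0404559.

[6] Tadeusz Figiel and Nicole Tomczak-Jaegermann. 1979. Projections onto Hilbertian Subspaces of Banach Spaces. *Israel Journal of Mathematics* 33, 155–171.

[7] Nigel J. Kalton and Mikhail I. Ostrovskii. 1999. Distances between Banach Spaces. *Forum Mathematicum* 11, 17–48.

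[8] Sai Praneeth Karimireddy, Quentin Rebjock, Sebastian U. Stich, and Martin Jaggi. 2019. Error Feedback Fixes SignSGD and Other Gradient Compression Schemes. In *International Conference on Machine Learning*.

[9] M. G. Krein, M. A. Krasnosel'skii, and D. P. Milman. 1948. On the Defect Numbers of Linear Operators in Banach Space and on Some Geometric Questions (in Russian). *Sbornik Trudov Inst. Mat. Akad. Nauk Ukrain. SSR* 11, 97–112.

[10] D. R. Lewis. 1979. Ellipsoids Defined by Banach Ideal Norms. *Mathematika* 26, 18–29.

[11] Gilles Pisier. 1982. Holomorphic Semi-Groups and the Geometry of Banach Spaces. *Annals of Mathematics* 115, 375–392.

[12] Gilles Pisier. 1989. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

[13] Haizhou Wang and Mingzhou Song. 2011. Ckmeans.1d.dp: Optimal k-means Clustering in One Dimension by Dynamic Programming. *The R Journal* 3, 2, 29–33.

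[14] Mher Safaryan, Egor Shulgin, and Peter Richtárik. 2020. Uncertainty Principle for Communication Compression in Distributed and Federated Learning and the Search for an Optimal Compressor. arXiv:2002.08958.

[15] Yawei Zhao, Qian Zhao, Shixiong Wang, En Zhu, Xinwang Liu, Lailong Luo, and Jianping Yin. 2020. Distributed Optimization with the Communication Efficient Regularizer. Manuscript, April 2020.
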